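# Robustifying Krylov Portfolio Rules in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under bounded kurtosis, no polynomial-time covariance estimator is known to attain the Gaussian rate in operator norm. Härdle, Klochkov, Petukhina and Zhivotovskiy avoided this obstacle in two Markowitz problems by estimating only the products $\Sigma w$. We show that these products suffice for every *Krylov rule*: every map from a covariance matrix and $k$ input vectors to portfolio weights that commutes with rotations and ignores decoupled assets. The rule is a black box and need not be convex or smooth.

The returns are i.i.d. with bounded kurtosis, and a small fraction $\eta$ may be corrupted. Upper bounds on the kurtosis, on $\eta$, on the effective rank ($r$) and on $\|\Sigma\|$ ($\Lambda$) are given. Let $\Delta$ be of order $\Lambda\sqrt{(r+\log(1/\delta))/T+\eta}$. With polynomially many real-arithmetic operations and calls to the rule, we compute a covariance matrix to plug into it. With probability $1-\delta$, the error of the weights is at most a constant times the rule's local modulus of continuity, with decoupled assets allowed, at a scale of order $\sqrt k\,\Delta\log(e+\Lambda/\Delta)$. For rules $f(\Sigma)v$, a bound without the logarithm holds in terms of the operator modulus of $f$.

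## 1 Introduction

Since Markowitz (1952), portfolio weights have been computed from a covariance matrix and a few vectors, such as the budget vector, expected returns and current holdings. Practitioners rarely use the original formula unchanged. They clip eigenvalues, neutralize principal components, stop iterative solvers early, and tune these operations by further optimization.

For Gaussian returns, one argument covers all such rules. The sample covariance of $T$ observations satisfies, with probability $1-\delta$,
$$
\|\hat\Sigma-\Sigma\|\lesssim\|\Sigma\|\sqrt{\frac{\mathbf r(\Sigma)+\log(1/\delta)}{T}}\tag{1}
$$
when the fraction is at most one (Koltchinskii and Lounici, 2017). Every perturbation bound for a rule then becomes a statistical guarantee. For heavy-tailed returns this argument is not algorithmic, because the estimators known to attain (1) have no polynomial-time implementation.

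Härdle et al. (2022) observed that the *action* $w\mapsto\Sigma w$ can be estimated efficiently, uniformly in $w$, at nearly the rate (1). They inserted this estimate into projected gradient descent and bounded the accumulated error for two quadratic objectives. Their estimate is nonlinear in $w$, so it cannot be handed to a rule that expects a matrix. This raises a general question: how much of the plug-in principle survives when only the action is available?

We show that it survives, up to a logarithm, for every rule that can be computed from its input vectors using exact products and inner products. The algorithm that defines the rule may be arbitrarily unstable. Only the sensitivity of its output matters. There are three results.

- For an arbitrary function $f$, we estimate $f(\Sigma)v$ in polynomial time. Up to constants, the bound is the one that (1) gives through the operator modulus of continuity of $f$ (Theorem 3.1).
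- For an arbitrary Krylov rule with $k$ inputs, we attain its local modulus of continuity, with the scale enlarged by $\sqrt k$ and one logarithm (Theorem 4.1). This is the main result.
- For spectra bounded away from zero, the same modulus gives a statistical lower bound at the scale set by confidence and contamination. Moreover, for methods that use only the action, rotation equivariance alone is not enough (Section 5).

The upper bounds assume i.i.d. returns with bounded kurtosis, possibly corrupted, and known bounds on the parameters in the rate.

### 1.1 Notation

We write $a\lesssim b$ when $a/b$ is bounded by an absolute constant. Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\mathbf r(\Sigma)=\operatorname{Tr}(\Sigma)/\|\Sigma\|$. We abbreviate $xI-B$ to $x-B$. The matrix $A\oplus H$ is block diagonal. When coordinates are appended, vectors and input matrices are extended by zeros without a change of notation. An *isometry* is a matrix $E$ with $E^\top E=I$.

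Running time counts real-arithmetic operations, with symmetric eigendecomposition as a primitive.

## 2 Krylov portfolio rules

Let $\Sigma$ be the covariance matrix of $N$ assets. Fix a known finite union of closed intervals $J\subset[0,\Lambda]$ that contains its spectrum. One may always take $J=[0,\Lambda]$. Let $\mathcal S$ be the set of symmetric matrices, of any size, with spectrum in $J$. The input vectors are the $k\le N$ columns of a matrix $V$.

**Definition 2.1.** A *Krylov rule* assigns a vector $F(A,V)\in\mathbb R^n$ to each $n\times n$ matrix $A\in\mathcal S$ and each $V\in\mathbb R^{n\times k}$, in such a way that
$$
F(OAO^\top,OV)=OF(A,V),\qquad F(A\oplus H,V)=F(A,V)\tag{2}
$$
for all orthogonal $O$ and all $H\in\mathcal S$.

For $V=(\mathbf 1,\mu)$, the second condition says that the rule ignores extra positions that cost nothing, earn nothing and are uncorrelated with the market. We call them *decoupled assets*.

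A procedure satisfies (2) if it starts from the columns of $V$ and uses products with $A$, linear combinations, inner products and arbitrary computations on scalars. Examples include:

- minimum variance and mean-variance portfolios, with or without a ridge penalty;
- every spectral portfolio $f(A)v$, also when $f$ is selected by optimizing predicted performance over a non-convex family;
- gradient descent on these objectives and the conjugate gradient portfolios of DeMiguel et al. (2009), with stopping rules based on inner products.

We measure sensitivity by the *local modulus*
$$
\omega_F(A,V;t)=\sup\big\{\|F(A',V)-F(A,V)\|:\ H,A'\in\mathcal S,\ \|A'-A\oplus H\|\le t\big\},\tag{3}
$$
where $H$ may be empty. Allowing $H$ can make this larger than the modulus in a fixed dimension. However, any perturbation bound that holds on $\mathcal S$ in all dimensions also bounds (3).

**Theorem (simplified statement).** *Suppose that a Krylov rule satisfies $\|F(A,V)-F(A',V)\|\le L\|A-A'\|$ on $\mathcal S$ in all dimensions. Suppose that the returns are i.i.d., that $k$ and the kurtosis are bounded by absolute constants, and that $r\ge\mathbf r(\Sigma)$ is known. If $T$ exceeds a sufficiently large multiple of $r+\log(1/\delta)$, then a polynomial-time estimator with black-box access to $F$ satisfies, with probability at least $1-\delta$,*
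$$
\|\hat w-F(\Sigma,V)\|\lesssim L\Lambda\sqrt{\frac{r+\log(1/\delta)}T}\,\log T .
$$

The proofs compare matrices of different sizes. A *$t$-embedding* of $A$ into $A'$ is an isometry $E$ with $\|A'E-EA\|\le t$. When embeddings are composed, their parameters add.

**Lemma 2.1.** *If $E$ is a $t$-embedding of $A\in\mathcal S$ into $A'\in\mathcal S$, then every Krylov rule satisfies*
$$
\|F(A',EV)-EF(A,V)\|\le\omega_F(A,V;2t).
$$

All proofs are in the appendix.

### 2.1 Earlier work

Following the mean estimator of Lugosi and Mendelson (2019), Mendelson and Zhivotovskiy (2020) obtained (1) under bounded kurtosis, up to a logarithm. Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2024) removed the logarithm and allowed corruption, at the cost of a term $\|\Sigma\|\sqrt\eta$. These estimators are not known to be efficient.

The known efficient estimators lose polynomial factors. Bounds of the type in Minsker (2018) multiply the effective rank by $\log(1/\delta)$. Cherapanamjeri et al. (2020) obtain $\tilde O(N^{3/4}/\sqrt T)$ at $\delta=2^{-N}$ under certifiable eighth moments, and give evidence that median-of-means methods cannot do better. For corrupted data without certifiability, Hopkins and Tiegel (2026) obtain relative spectral error of order $N^{1/4}\sqrt\eta$.

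Robust gradient methods avoid covariance estimation for specific objectives (Diakonikolas et al., 2019; Prasad et al., 2020; Härdle et al., 2022). Numerical analysts study a related problem, in which the products are inexact because of rounding or inner iterations. Greenbaum (1989) gives a backward analysis of Lanczos recurrences that also enlarges the matrix. Frostig et al. (2016) and Musco et al. (2018) treat spectral projections and matrix functions. Their bounds lose powers of the iteration count. Such losses are harmless when precision is cheap, but here precision is paid for with observations.

### 2.2 From the action to a matrix

**Assumption 2.1.** The vectors $X_1,\dots,X_T$ are i.i.d. with mean $\mu$ and covariance $\Sigma\in\mathcal S$, $\Sigma\ne0$, and
$$
\mathsf E\big(u^\top(X_1-\mu)\big)^4\le K^4(u^\top\Sigma u)^2\quad\text{for all }u.
$$
An adversary replaces at most $\eta T$ of them. We are given $K$, $J$, $\Lambda$ and an integer $\ell$ with
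$$
800\big(\mathbf r(\Sigma)+\log(1/\delta)+\eta T\big)\le\ell\le T/2 .
$$

For a sufficiently large absolute constant $c_0$, set
$$
\Delta=c_0K^2\Lambda\sqrt{\ell/T}.\tag{4}
$$

**Proposition 2.1.** *Under Assumption 2.1 there is an estimator $\hat a(w)$, computable in polynomial time, such that with probability at least $1-\delta$,*
$$
\|\hat a(w)-\Sigma w\|\le\Delta\|w\|\quad\text{for all }w\in\mathbb R^N.\tag{5}
$$

This is the estimator of Härdle et al. (2022, Proposition 2.1) without its truncation step. A smoothing argument in the style of Catoni and Giulini (2017) and Oliveira and Rico (2024) removes their factor $\log\mathbf r(\Sigma)$ and handles outliers. The upper bounds below are deterministic on the event (5), so the rule and its inputs may depend on the data.

Fix a grid $G\subset J$ with at most $1+\Lambda/\Delta$ points, such that every point of $J$ is within $\Delta$ of $G$. Let $\mathcal S_G$ be the symmetric matrices with spectrum in $G$. We write $[B]$ for $B$ with each eigenvalue moved to a nearest grid point.

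We cannot make a matrix accurate in all directions. We can make it accurate on any short list of directions, even a list that depends on the matrix itself.

**Lemma 2.2.** *Suppose that (5) holds. Let $\mathcal U$ map each $N\times N$ matrix in $\mathcal S_G$ to a list of polynomially many vectors. With at most $T+1$ calls to $\mathcal U$ and polynomial additional time, one can find $\hat\Sigma\in\mathcal S_G$ such that*
$$
\|(\hat\Sigma-\Sigma)u\|\le7\Delta\|u\|\quad\text{for all }u\in\mathcal U(\hat\Sigma).\tag{6}
$$

The algorithm starts from $B=0$ and repeats three steps.

1. List an orthonormal eigenbasis of $B$ and the normalized nonzero vectors of $\mathcal U([B])$.
2. If $\|\hat a(u)-Bu\|\le2\Delta$ for every listed $u$, return $\hat\Sigma=[B]$.
3. Otherwise take a violating $u$, let $z$ be the unit vector along $\hat a(u)-Bu$, and add $\Delta(zu^\top+uz^\top)/2$ to $B$.

This is a perceptron argument of the kind used in regularity lemmas and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018). The main task is to find a short list for which (6) forces the *portfolio* to be accurate.

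## 3 Spectral case

Consider $F(A,v)=f(A)v$ for an arbitrary $f:J\to\mathbb R$. Its *operator modulus* is
$$
\Omega_f(t)=\sup\{\|f(A)-f(A')\|:\ A,A'\in\mathcal S,\ \|A-A'\|\le t\},
$$
so that $\omega_F(A,v;t)\le\Omega_f(t)\|v\|$.

We begin with a deterministic result. The test vectors will be the eigenvectors of a matrix $\rho$ found by semidefinite programming. The dual program shows that $\rho$ is large only if the rule is sensitive. Write $D=\bigoplus_{x\in G}xI_N$.

**Lemma 3.1.** *Let $B\in\mathcal S_G$ be $N\times N$, let $t\ge\Delta$, let $\mathcal L\subset\mathbb R^N$ be a subspace, and let $g_x\in\mathbb R^N$ for $x\in G$. In polynomial time one can compute $\rho\succeq0$ with the following properties.*

*(a) For all $x\in G$ and $\xi\in\mathcal L$,*
$$
(\xi^\top g_x)^2\le\xi^\top\rho\,\xi+t^{-2}\xi^\top(x-B)\rho(x-B)\xi .
$$

*(b) There is a $t$-embedding $E'$ of $B$ into $B\oplus D$ that fixes every vector of $\mathcal L^\perp$ and satisfies*
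$$
\operatorname{Tr}\rho\le8\sum_{x\in G}\|E'_xg_x\|^2 ,
$$
*where $E'_x$ is the block of rows of $E'$ corresponding to the summand $xI_N$.*

Related dualities appear in the theory of operator moduli (Aleksandrov and Peller, 2011) and in the quantum adversary bound (Lee et al., 2011).

**Theorem 3.1.** *Under Assumption 2.1, with probability at least $1-\delta$, the following holds for all $f:J\to\mathbb R$ and all $v\in\mathbb R^N$. Given $v$ and the values of $f$ on $G$, a polynomial-time algorithm returns $\hat\Sigma\in\mathcal S$ with*
$$
\|f(\hat\Sigma)v-f(\Sigma)v\|\le24\,\Omega_f(2\Delta)\|v\| .
$$

Classical perturbation bounds now become polynomial-time statistical guarantees.

- **Factor-neutral portfolios.** Let $J=[0,a]\cup[b,\Lambda]$ with $a<b$, and let $f$ be the indicator of $[0,a]$. The theorem of Davis and Kahan (1970) gives $\Omega_f(t)\le t/(b-a)$. We can therefore remove the factor exposure of $v$ with error $\lesssim\Delta\|v\|/(b-a)$. The number of factors enters only through the effective rank.
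- **Whitening.** On $J=[\lambda,\Lambda]$ with $\lambda>0$, the function $x^{-1/2}$ has $\Omega_f(t)\le t/(2\lambda^{3/2})$ (Bhatia, 1997, Chapter X). Hence $\Sigma^{-1/2}v$ is estimated with error $\lesssim\Delta\lambda^{-3/2}\|v\|$.
- **Rough filters.** If $f$ is $\alpha$-Hölder with constant one and $0<\alpha<1$, then $\Omega_f(t)\le c_\alpha t^\alpha$ (Aleksandrov and Peller, 2010). The error is $\lesssim c_\alpha\Delta^\alpha\|v\|$, with no assumption on the condition number.

## 4 General case

A general rule may select its filter from the matrix in a way we cannot inspect. One could try to estimate $\Sigma$ on the whole subspace that the rule explores. At spectral resolution $\Delta$, this subspace can have dimension of order $k\Lambda/\Delta$. Testing a basis then guarantees only an operator-norm error of order $\sqrt{k\Lambda\Delta}$, which decays like $T^{-1/4}$.

We instead estimate $\Sigma$ up to the two symmetries in (2). Write $(A,V)\sim_t(A',V')$ if there are $H,H'\in\mathcal S$ and an orthogonal matrix $O$ such that
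$$
OV=V',\qquad\|(A'\oplus H')O-O(A\oplus H)\|\le t .\tag{7}
$$
For a sufficiently large absolute constant $c_1\ge7$, set
$$
t_*=c_1\sqrt k\,\Delta\log(e+\Lambda/\Delta).
$$

**Lemma 4.1.** *Given $V$ and an $N\times N$ matrix $B\in\mathcal S_G$, one can compute in polynomial time a list of vectors with the following property. If $\|(B-\Sigma)u\|\le7\Delta\|u\|$ for every listed $u$, then*
$$
(\Sigma,V)\sim_{t_*/2}(B,V).
$$

Thus polynomially many tests certify accuracy in operator norm, up to decoupled assets and a rotation that fixes the inputs. The rotation is unknown and could move the portfolio. Lemma 3.1 supplies further tests that control this movement.

**Theorem 4.1.** *Under Assumption 2.1, with probability at least $1-\delta$, the following holds for all Krylov rules $F$ and all $V\in\mathbb R^{N\times k}$. With at most $T+1$ evaluations of $F$ in dimension $N$ and $\operatorname{poly}(N,T)$ additional time, one can compute $\hat\Sigma\in\mathcal S$ such that $\hat w=F(\hat\Sigma,V)$ has two properties.*

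*(i) The weights satisfy*
$$
\|\hat w-F(\Sigma,V)\|\le17\,\omega_F(\Sigma,V;4t_*).
$$

*(ii) There are $H,A\in\mathcal S$ with $\|A-\Sigma\oplus H\|\le t_*$ such that $w'=F(A,V)$ satisfies*
$$
\|\hat w\|=\|w'\|,\qquad V^\top\hat w=V^\top w',\qquad
\big|\hat w^\top\Sigma\hat w-w'^\top(\Sigma\oplus H)w'\big|\le2t_*\|\hat w\|^2 .
$$

We note three features of this result.

- The bound is local and adaptive. It uses the sensitivity of the rule at the true $\Sigma$, which the algorithm does not know.
- It does not depend on how many iterations the rule performs internally. The number of assets enters $t_*$ only through the effective rank.
- Part (ii) is informative even for discontinuous rules. Take $V=(\mathbf 1,\mu)$. Then $\hat w$ has the same budget, expected return and diversification $\|\hat w\|^2$ as a portfolio computed from a $t_*$-accurate covariance matrix of the enlarged market. It also has nearly the same true variance.

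**Remark 4.1.** Long-only and gross exposure constraints are not rotation invariant, so Theorem 4.1 does not cover them. Convex problems can be handled by Lemma 2.2 directly. Let $\hat w$ minimize $\frac12w^\top\hat\Sigma w+h(w)$ for a convex $h$, and put $\hat w$ on the list. Then $(\Sigma-\hat\Sigma)\hat w$ is a subgradient of the true objective at $\hat w$. The excess over any $w$ is therefore at most $7\Delta\|\hat w\|\|\hat w-w\|$.

## 5 Lower bounds

The modulus (3) also limits estimators with unbounded running time.

**Proposition 5.1.** *Let $J\subset[\lambda,\Lambda]$ with $\lambda>0$, let $\delta\le1/8$, and suppose that*
$$
p=\max\Big\{\frac{\log(1/(4\delta))}{2T},\frac\eta2\Big\}\le\frac12 .
$$
*Let $F$ be a Krylov rule and let $\omega_0<\omega_F(\Sigma,V;\lambda\sqrt p/2)$. There are two laws satisfying the kurtosis condition with $K=\sqrt3$, with covariances $A_0=\Sigma\oplus H$ and $A_1$ in $\mathcal S$, for which the following holds. Every estimator, for some $i\in\{0,1\}$ and some admissible corruption, misses $F(A_i,V)$ by more than $\omega_0/2$ with probability at least $2\delta$.*

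Suppose that $K$, $k$ and $\Lambda/\lambda$ are bounded, and that $\log(1/\delta)+\eta T$ dominates the effective rank of the enlarged market. With $\ell$ of the smallest allowed order, the scales in Theorem 4.1 and Proposition 5.1 then differ only by the logarithm and constants.

Next, the second condition in (2) cannot simply be dropped. For a unit vector $v$, the map $A\mapsto\lambda_{\min}(A)v$ is rotation equivariant and $1$-Lipschitz.

**Proposition 5.2.** *Let $J=[1/2,1]$. Consider a randomized algorithm that accesses $\Sigma$ only through at most $e^{2N\Delta^2}/8$ queries to a map satisfying (5). For some $\Sigma\in\mathcal S$ and some such map, it misses $\lambda_{\min}(\Sigma)v$ by at least $1/4$ with probability at least $3/8$.*

This proposition concerns access through the action only. It is not a lower bound for algorithms that see the sample.

## 6 Conclusion and discussion

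For Krylov rules, the difficulty of heavy-tailed covariance estimation costs at most a factor $\sqrt k\log(e+\Lambda/\Delta)$, up to constants, in the scale of any dimension-free perturbation bound. One procedure achieves this for all such rules. It evaluates the rule, tests the directions on which the answer depends, and corrects the matrix.

We do not know whether the logarithm is necessary. The errors are measured on the scale of $\Lambda$, so the results do not give relative risk bounds for ill-conditioned markets. The algorithm solves a semidefinite program in each round, and we make no claim about its practical speed or its turnover.

## A Proofs

### A.1 Proof of Lemma 2.1

By (2), we may rotate so that $E$ is the inclusion of the first coordinates. The blocks of $A'$ then satisfy $\|A'_{11}-A\|\le t$ and $\|A'_{21}\|\le t$. Hence $\|A'-A'_{11}\oplus A'_{22}\|\le t$.

By Weyl's inequality, each eigenvalue of $A'_{22}$ is within $t$ of $J$. Moving these eigenvalues to nearest points of $J$ gives $H\in\mathcal S$ with $\|A'-A\oplus H\|\le2t$. Now apply (3). ∎

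### A.2 Proof of Proposition 2.1

We use the following result of Hopkins, Li and Zhang (2020), in the form derived in Appendix B.1 of Härdle et al. (2022).

> Given $y_1,\dots,y_\ell\in\mathbb R^N$ and $\tau>0$, one can compute in polynomial time a point $\hat y$ with the following property. If a point $y$ satisfies $\#\{j:|u^\top(y_j-y)|>\tau\}\le\ell/100$ for every unit $u$, then $\|\hat y-y\|\lesssim\tau$.

With exact eigenvectors, the algorithm is deterministic.

Set $\tilde X_i=(X_{2i-1}-X_{2i})/\sqrt2$. These vectors are centered, have covariance $\Sigma$, and satisfy $\mathsf E(u^\top\tilde X_i)^4\le2K^4(u^\top\Sigma u)^2$. Form $\ell$ disjoint blocks of size $m=\lfloor T/(2\ell)\rfloor\ge T/(4\ell)$. Let $\Sigma_j$ be the average of $\tilde X_i\tilde X_i^\top$ over block $j$. Before corruption, the Cauchy–Schwarz inequality gives
$$
\mathsf E\big(\theta^\top(\Sigma_j-\Sigma)\nu\big)^2\le2K^4(\theta^\top\Sigma\theta)(\nu^\top\Sigma\nu)/m .
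$$

Put $\tau^2=12800K^4\Lambda^2/m$ and $r=\mathbf r(\Sigma)$. Let $I_j(\theta,\nu)$ be the indicator of $|\theta^\top(\Sigma_j-\Sigma)\nu|>\tau$, and let $q=\mathsf EI_j$. Define
$$
\pi_{u,w}=\mathcal N(u,I/r)\otimes\mathcal N(w,I/r).
$$
For unit $u,w$, both $\theta^\top\Sigma\theta$ and $\nu^\top\Sigma\nu$ have mean at most $2\Lambda$ under $\pi_{u,w}$. By Chebyshev's inequality, $\int q\,d\pi_{u,w}\le1/1600$.

For fixed $(\theta,\nu)$ we have $\mathsf E\exp(\sum_jI_j-2\ell q)\le1$. Integrate against $\pi_{0,0}$, and apply Markov's inequality and the Donsker–Varadhan inequality. Since $\mathrm{KL}(\pi_{u,w}\|\pi_{0,0})=r$, with probability at least $1-\delta$,
$$
\sum_j\int I_j\,d\pi_{u,w}\le\frac{\ell}{800}+r+\log(1/\delta)\quad\text{for all unit }u,w.
$$

If $|u^\top(\Sigma_j-\Sigma)w|>\tau$, then $\int I_j\,d\pi_{u,w}\ge1/4$. This follows by using the symmetry of $\theta-u$ and then that of $\nu-w$. Corruption affects at most $\eta T$ blocks. The number of observed blocks with $|u^\top(\Sigma_j-\Sigma)w|>\tau$ is therefore at most
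$$
\ell/200+4\big(r+\log(1/\delta)\big)+\eta T\le\ell/100 .
$$
For unit $w$, define $\hat a(w)$ by applying the quoted algorithm to $y_j=\Sigma_jw$. Extend it by positive homogeneity. ∎

### A.3 Proof of Lemma 2.2

In Step 3 let $W=(zu^\top+uz^\top)/2$. Then $\|W\|_F\le1$, and (5) gives
$$
\operatorname{Tr}\big(W(\Sigma-B)\big)=z^\top(\Sigma-B)u>\Delta .
$$
So each update decreases $\|B-\Sigma\|_F^2$ by at least $\Delta^2$. The number of updates is at most $\|\Sigma\|_F^2/\Delta^2\le\mathbf r(\Sigma)\Lambda^2/\Delta^2\le T$.

At termination, $\|(B-\Sigma)u\|\le3\Delta$ for every listed $u$. Applied to the eigenvectors of $B$, this shows that each eigenvalue of $B$ is within $3\Delta$ of the spectrum of $\Sigma$. Thus $\|[B]-B\|\le4\Delta$, and (6) follows. ∎

### A.4 Proof of Lemma 3.1

Let $M^2$ be the minimum of $\operatorname{Tr}\rho$ over all $\rho\succeq0$ that satisfy (a). This is a semidefinite program with $|G|$ matrix inequalities.

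*Computation.* If every $g_x$ is orthogonal to $\mathcal L$, take $\rho=0$ and let $E'$ be the coordinate inclusion. Otherwise, rescale so that the largest projection of a $g_x$ onto $\mathcal L$ has norm one.

Put $\beta=1+\Lambda^2/t^2\le1+T$. Then $\rho=I$ is feasible, and $1/\beta\le M^2\le N$. Adding $\sigma I$ to a feasible point gives the center of a feasible ball of radius $\sigma/\beta$. The ellipsoid method therefore finds a feasible $\rho$ with $\operatorname{Tr}\rho\le2M^2$ in polynomial time.

*Duality.* The program is strictly feasible. Hence there are matrices $S_x\succeq0$, with range in $\mathcal L$, such that
$$
\sum_xg_x^\top S_xg_x=M^2,\qquad\sum_x\big(S_x+t^{-2}(x-B)S_x(x-B)\big)\preceq I .
$$
Let $Y$ be the vertical stack of the matrices $S_x^{1/2}$. Then $Y$ vanishes on $\mathcal L^\perp$, $\|Y\|\le1$ and $\|DY-YB\|\le t$. Put $P=Y^\top Y/4$ and
$$
E'=\begin{pmatrix}(I-P)^{1/2}\\ Y/2\end{pmatrix}.
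$$
This is an isometry that fixes $\mathcal L^\perp$, and $\sum_x\|E'_xg_x\|^2=M^2/4$. This gives the trace bound in (b).

It remains to check that $E'$ is a $t$-embedding. We have
$$
4(BP-PB)=Y^\top(DY-YB)-(DY-YB)^\top Y,
$$
so $\|BP-PB\|\le t/2$. Since $\|P\|\le1/4$, it follows that $\|BP^n-P^nB\|\le n4^{1-n}t/2$.

Write $\sqrt{1-z}=1-\sum_{n\ge1}a_nz^n$, where $a_n>0$. Differentiating at $z=1/4$ gives $\sum_nna_n4^{1-n}=1/\sqrt3$. The upper block of $(B\oplus D)E'-E'B$ thus has norm at most $t/(2\sqrt3)$. The lower block has norm at most $t/2$, and the sum is less than $t$. ∎

### A.5 Proof of Theorem 3.1

For a candidate $B\in\mathcal S_G$, apply Lemma 3.1 with
$$
t=\Delta,\qquad\mathcal L=\mathbb R^N,\qquad g_x=(f(x)-f(B))v .
$$
Let $\mathcal U(B)$ be an orthonormal eigenbasis of $\rho$. Run Lemma 2.2, and write $B=\hat\Sigma$ for its output.

The $x$-block of $f(B\oplus D)E'v-E'f(B)v$ equals $E'_xg_x$. By Lemmas 2.1 and 3.1(b),
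$$
\operatorname{Tr}\rho\le8\,\Omega_f(2\Delta)^2\|v\|^2 .
$$

Let $\Sigma'=[\Sigma]$, with orthonormal eigenvectors $\xi_i$ and eigenvalues $x_i\in G$. Then
$$
\xi_i^\top g_{x_i}=\xi_i^\top\big(f(\Sigma')-f(B)\big)v,\qquad\xi_i^\top(x_i-B)=\xi_i^\top(\Sigma'-B).
$$
By (6), $\|(\Sigma'-B)u\|\le8\Delta$ for each listed eigenvector $u$ of $\rho$. Summing Lemma 3.1(a) over $i$ gives
$$
\|(f(\Sigma')-f(B))v\|^2\le\operatorname{Tr}\rho+\Delta^{-2}\operatorname{Tr}\big((\Sigma'-B)\rho(\Sigma'-B)\big)\le65\operatorname{Tr}\rho .
$$
Finally, $\|f(\Sigma')-f(\Sigma)\|\le\Omega_f(\Delta)$ and $1+\sqrt{520}<24$. ∎

### A.6 Proof of Lemma 4.1

The relation (7) has four elementary properties.

- **(P1)** It is symmetric, and its parameters add along chains. To compose two relations, append to each the block that the other appends to the middle matrix.
- **(P2)** If $E$ is a $0$-embedding of $A\in\mathcal S$ into $A'\in\mathcal S$, then $(A,V)\sim_0(A',EV)$. Indeed, the range of $E$ and its orthogonal complement are invariant under $A'$.
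- **(P3)** It is preserved when both inputs are multiplied on the right by the same matrix.
- **(P4)** If $(A_i,V_i)\sim_t(A_i',V_i')$ for $i=0,1$, then the direct sums, with vertically stacked inputs, are related with the *same* $t$.

Property (P4) is what prevents errors from accumulating across different parts of the spectrum. We also need to move inputs at small cost.

**Lemma A.1.** *Let $A\in\mathcal S$, let $x_0\in J$, and let $Q,Q'$ be isometries with $q$ columns each. Then $(A,Q)\sim_t(A,Q')$ for*
$$
t=3\|(A-x_0)(Q-Q')\|+2\|(A-x_0)Q\|\,\|Q-Q'\| .
$$

*Proof.* Append the block $x_0I_q$, and put $M=(A-x_0)\oplus0$. Define
$$
W=\begin{pmatrix}Q\\-I_q\end{pmatrix},\qquad R=I-WW^\top ,
$$
and define $W',R'$ from $Q'$ in the same way. Since $W^\top W=2I$, the matrix $R$ is a reflection. It exchanges $\binom Q0$ and $\binom 0{I_q}$. So $O=R'R$ is orthogonal and maps $Q$ to $Q'$.

We have $O-I=(R'-R)R$ and $O^\top-I=(R-R')R'$. Therefore
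$$
\|MO-OM\|\le\|M(O-I)\|+\|M(O^\top-I)\|=2\|M(R'-R)\| .
$$
Now use $R'-R=W(W-W')^\top+(W-W')W'^\top$ and $\|W'\|=\sqrt2$. ∎

**The list.** For zero inputs, $(\Sigma,0)\sim_0(B,0)$, as one sees by appending each matrix to the other. So assume $V\ne0$.

Fix a twice continuously differentiable, piecewise polynomial function $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

We build a binary tree. Each node consists of an interval $[a,a+s]$ and an isometry $Q$ with at most $k$ columns. The range of $Q$ lies in the spectral subspace of $B$ for that interval. At the root, the interval is $[0,\Lambda]$ and $Q$ is an orthonormal basis of the range of $V$.

A node with $s\le\Delta$ is a leaf. At any other node, put $z=\vartheta((x-a)/s)$ and
$$
\phi_0(x)=\frac{1-z^2}{1+z^2},\qquad\phi_1(x)=\frac{2z}{1+z^2},
$$
so that $\phi_0^2+\phi_1^2=1$. The children have intervals $[a,a+2s/3]$ and $[a+s/3,a+s]$. Their isometries $Q_0,Q_1$ are orthonormal bases of the ranges of $\phi_0(B)Q$ and $\phi_1(B)Q$. A child with zero range is omitted.

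The depth is at most $h=\max\{0,\lceil\log_{3/2}(\Lambda/\Delta)\rceil\}$. Since $\Lambda/\Delta\le\sqrt T$, there are at most $2^{h+1}\le4T$ nodes.

Let $P_y$ be the spectral projector of $B$ for $(-\infty,y]$. The list consists of the columns of $P_yQ$, over all nodes and all eigenvalues $y$ of $B$. Bounding the operator norm by the Frobenius norm, the hypothesis of the lemma gives at every node
$$
\|(\Sigma-B)P_yQ\|\le\varepsilon:=7\sqrt k\,\Delta\quad\text{for all }y\in\mathbb R .\tag{8}
$$
At each node choose an eigenvalue $x_0$ of $B$ in its interval. Then $x_0\in J$, and
$$
\|(B-x_0)Q\|\le s,\qquad\|(\Sigma-x_0)Q\|\le s+\varepsilon .\tag{9}
$$

We prove by induction that a node of height $j$ satisfies $(\Sigma,Q)\sim_{c(j+1)\varepsilon}(B,Q)$, for an absolute constant $c$.

**Leaves.** Apply Lemma A.1 to $\Sigma\oplus B$ and the isometries $\binom Q0$ and $\binom0Q$. By (9) and $s\le\Delta$, the cost is $\lesssim\varepsilon$. By (P2), these two pairs are related at no cost to $(\Sigma,Q)$ and $(B,Q)$, respectively.

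**Internal nodes.** Let $\phi$ be $\phi_0$ or $\phi_1$. Define
$$
\psi(x,y)=\int_0^1\phi'\big(y+\theta(x-y)\big)\,d\theta ,
$$
so that $\phi(x)-\phi(y)=(x-y)\psi(x,y)$. We have $|\psi|\lesssim1/s$ and $|\partial_y\psi|\lesssim1/s^2$. We also have $|(x-y)\psi|\le1$ and $(x-y)\partial_y\psi=\psi-\phi'(y)$. Together these give
$$
(s+|x-x_0|)\big(|\psi(x,y)|+s|\partial_y\psi(x,y)|\big)\lesssim1\tag{10}
$$
for all $x\in\mathbb R$ and $y\in[a,a+s]$.

If $Bu=yu$, then $(\phi(\Sigma)-\phi(B))u=\psi(\Sigma,y)(\Sigma-B)u$. Expand $Q$ in eigenvectors of $B$, and apply the fundamental theorem of calculus in $y$. This gives
$$
(\phi(\Sigma)-\phi(B))Q=\psi(\Sigma,a+s)(\Sigma-B)Q-\int_a^{a+s}\partial_y\psi(\Sigma,y)(\Sigma-B)P_yQ\,dy .
$$
By (8) and (10),
$$
s\,\|(\phi(\Sigma)-\phi(B))Q\|+\|(\Sigma-x_0)(\phi(\Sigma)-\phi(B))Q\|\lesssim\varepsilon .\tag{11}
$$

For symmetric $A$, the matrix $\Phi(A)=\binom{\phi_0(A)}{\phi_1(A)}$ is a $0$-embedding of $A$ into $A\oplus A$. Consider the chain
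$$
\begin{aligned}
(\Sigma,Q)&\sim_0\big(\Sigma\oplus\Sigma,\ \Phi(\Sigma)Q\big)\\
&\sim_{c\varepsilon}\big(\Sigma\oplus\Sigma,\ \Phi(B)Q\big)\\
&\sim_{cj\varepsilon}\big(B\oplus B,\ \Phi(B)Q\big)\sim_0(B,Q).
\end{aligned}
$$
The first and last steps are (P2). The second step is Lemma A.1. By (9) and (11), its cost is
$$
\lesssim\varepsilon+(s+\varepsilon)\min\{1,\varepsilon/s\}\lesssim\varepsilon .
$$
For the third step, the induction hypothesis and (P3) give $(\Sigma,\phi_i(B)Q)\sim_{cj\varepsilon}(B,\phi_i(B)Q)$ for $i=0,1$. This also holds for an omitted child, whose input is zero. Property (P4) combines the two relations, and (P1) completes the induction.

At the root, (P3) replaces $Q$ by $V$. Finally, $c(h+1)\varepsilon\le t_*/2$ when $c_1$ is large enough. ∎

### A.7 Proof of Theorem 4.1

Write $t=t_*$, $w^*=F(\Sigma,V)$ and $\omega(\cdot)=\omega_F(\Sigma,V;\cdot)$. Let $\mathcal L$ be the orthogonal complement of the range of $V$.

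For a candidate $B\in\mathcal S_G$, evaluate $F(B,V)$, and apply Lemma 3.1 with $g_x=F(B,V)$ for all $x$. Let $\mathcal U(B)$ consist of:

- the vector $F(B,V)$;
- an orthonormal eigenbasis of $\rho$;
- the list from Lemma 4.1.

Run Lemma 2.2, and write $B=\hat\Sigma$ and $\hat w=F(B,V)$.

By Lemma 4.1, $(\Sigma,V)\sim_{t/2}(B,V)$. Rounding the block appended to $B$ costs at most $\Delta\le t/2$. We obtain $H\in\mathcal S$, $\tilde B=B\oplus H'\in\mathcal S_G$ and an orthogonal $O$ with
$$
OV=V,\qquad\|\tilde BO-O(\Sigma\oplus H)\|\le t .
$$

**Part (ii).** Take $A=O^\top\tilde BO$. By (2), $w'=F(A,V)=O^\top\hat w$. This gives the two equalities, and also $w'^\top Aw'=\hat w^\top B\hat w$. Replacing $A$ by $\Sigma\oplus H$ changes the left side by at most $t\|\hat w\|^2$. By (6), replacing $B$ by $\Sigma$ changes the right side by at most $7\Delta\|\hat w\|^2\le t\|\hat w\|^2$.

**Part (i).** Let $E$ consist of the first $N$ columns of $O$. It is a $t$-embedding of $\Sigma$ into $\tilde B$ with $EV=V$. Since $F(\tilde B,V)=\hat w$, Lemma 2.1 gives
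$$
\|\hat w-Ew^*\|\le\omega(2t).\tag{12}
$$
We must show that $E$ nearly fixes $\hat w$.

*Step 1: the trace of $\rho$ is small.* Let $E'$ be the embedding from Lemma 3.1(b). Then $(E'\oplus I)E$ is a $2t$-embedding of $\Sigma$ into $B\oplus D\oplus H'$ that fixes $V$. The rule returns $\hat w$ on this matrix too. By Lemma 2.1,
$$
\|\hat w-(E'\oplus I)Ew^*\|\le\omega(4t).
$$
Applying the isometry $E'\oplus I$ to the vector in (12), we conclude that $\|E'\hat w-\hat w\|\le2\omega(4t)$. The $x$-block of $E'\hat w-\hat w$ is $E'_x\hat w$. Hence
$$
\operatorname{Tr}\rho\le32\,\omega(4t)^2.\tag{13}
$$

*Step 2: the matrix $\rho$ controls the unknown rotation.* Let $E_0$ be the coordinate inclusion of $\mathbb R^N$, and put $Z=E-E_0$. Then $ZV=0$ and $\|Z\|\le2$. Since $\tilde BE_0=E_0B$,
$$
\Gamma:=\tilde BZ-ZB=(\tilde BE-E\Sigma)+E(\Sigma-B).
$$
By (6), $\|\Gamma u\|\le t+7\Delta\le2t$ for each listed eigenvector $u$ of $\rho$.

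Let $e_i$ be an orthonormal eigenbasis of $\tilde B$, with eigenvalues $x_i\in G$. The vectors $\xi_i=Z^\top e_i$ lie in $\mathcal L$, and $\xi_i^\top(x_i-B)=e_i^\top\Gamma$. Summing Lemma 3.1(a) over $i$ yields
$$
\|Z\hat w\|^2\le\operatorname{Tr}(Z\rho Z^\top)+t^{-2}\operatorname{Tr}(\Gamma\rho\Gamma^\top)\le8\operatorname{Tr}\rho .
$$
By (13), $\|Z\hat w\|\le16\,\omega(4t)$. Together with (12), this gives
$$
\|\hat w-w^*\|=\|E\hat w-Ew^*\|\le\|Z\hat w\|+\|\hat w-Ew^*\|\le17\,\omega(4t).\qquad∎
$$

### A.8 Proof of Proposition 5.1

Let $t=\lambda\sqrt p/2$. By (3), there are $A_0=\Sigma\oplus H$ and $A_1$ in $\mathcal S$ with $\|A_1-A_0\|\le t$ and $\|F(A_1,V)-F(A_0,V)\|>\omega_0$. Define
$$
S=\frac{A_0-tI}{1-p},\qquad S_i=\frac{A_i-A_0+tI}{p},\qquad \mathsf P_i=(1-p)\mathcal N(0,S)+p\,\mathcal N(0,S_i).
$$
We have $S\succeq0$ and $0\preceq S_i\preceq(2t/p)I$, and $\mathsf P_i$ has covariance $A_i$. For a unit vector $u$, put $\sigma^2=u^\top A_iu\ge\lambda$. The fourth moment in direction $u$ is at most
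$$
3\big(\sigma^4/(1-p)+4t^2/p\big)\le9\sigma^4 .
$$

We claim that, under either law, the distribution of the observed sample can be made to dominate $4\delta\,\mathcal N(0,S)^{\otimes T}$.

- If $p$ equals the first term in its definition, no draw comes from the rare component with probability $(1-p)^T\ge e^{-2pT}=4\delta$.
- If $p=\eta/2$, at most $\eta T$ draws come from the rare component with probability at least $1/2\ge4\delta$. On that event the adversary replaces them with fresh draws from $\mathcal N(0,S)$.

No output is within $\omega_0/2$ of both targets. Under $\mathcal N(0,S)^{\otimes T}$, one target is therefore missed with probability at least $1/2$. The domination gives the bound $2\delta$. ∎

### A.9 Proof of Proposition 5.2

Run the algorithm with $\Sigma=I$ and $\hat a(w)=w$. Independently, draw $z$ uniformly from the unit sphere. Each query $w$ has $|z^\top w|>2\Delta\|w\|$ with probability at most $2e^{-2N\Delta^2}$. With probability at least $3/4$, no query does.

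Now let $\Sigma_z=I-zz^\top/2$. The map that returns $w$ when $|z^\top w|\le2\Delta\|w\|$, and $\Sigma_zw$ otherwise, satisfies (5). With probability at least $3/4$ the two runs give the same output, while their targets are at distance $1/2$. The two failure probabilities, the second averaged over $z$, therefore sum to at least $3/4$. One of them is at least $3/8$. ∎
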